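# Localized and Extended Slow Modes of Sparse Stochastic Matrices with Broad Barrier Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slow relaxation modes of reversible random stochastic matrices in the thermodynamic limit. The graphs are random, with bounded degrees that are at least 3. The edges carry independent Kramers weights $K=e^U$, where $U\ge0$ has a bounded, non-increasing, long-tailed density $f$ and tail $b(x)=\mathbb P(U>x)$. We prove that, for large $x$, modes with relaxation time of order $e^x$ are localized where $f(x)\le c_1b(x)^2$ and extended where $f(x)\ge c_2b(x)^2$. For power laws $f(x)\propto x^{-1-a}$, the slowest modes are therefore localized if $a<1$ and extended if $a>1$, at every temperature. Within this class, a localized band reaching the eigenvalue 1 requires barriers of infinite mean. We also construct a barrier distribution for which infinitely many localized and extended bands alternate.

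---

Hopping between the long-lived states of a glass, conformational changes of large molecules and diffusion on networks are all modelled by reversible Markov chains on sparse graphs. An eigenvalue $\lambda$ of the transition matrix describes a mode with relaxation time $\tau=-1/\ln|\lambda|$. Kühn [1] derived cavity equations for the spectra of such chains with general edge weights. He used them to separate extended modes, associated with transport, from localized ones. His numerical solution for the unbiased walk on an Erdős–Rényi graph has a band of localized modes next to $\lambda=1$. Localized slow modes have also been reported for trap models [2].

This letter asks how far that picture extends: for which barrier distributions are the slowest modes localized? We give a criterion, sharp up to a constant factor, for graphs with bounded degrees at least 3 and long-tailed barriers.

Let the degree distribution $p(k)$ be supported in $\{3,\dots,D\}$. In the thermodynamic limit the random graph becomes a tree $\mathbb T$. Its root has $k$ neighbours with probability $p(k)$, and every other vertex has $k-1$ children with probability $kp(k)/\langle k\rangle$. Let $m$ be the mean of this number of children.

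Edges carry independent weights $K=e^U$. These are Kramers weights $e^{-\beta V}$ with barriers bounded above, rescaled so that $U=\beta(V_{\max}-V)$. We assume throughout that $U$ has a density $f$ on $[0,\infty)$ with

$$f\ \text{positive, bounded and non-increasing},\qquad f(x+1)/f(x)\to1\quad(x\to\infty).\tag{1}$$

Write $b(x)=\int_x^\infty f$. The symmetrized transition matrix $\mathcal W_{ij}=K_{ij}/\sqrt{\Gamma_i\Gamma_j}$, with $\Gamma_i=\sum_jK_{ij}$, is a self-adjoint contraction on $\ell^2(\mathbb T)$. It is unitarily equivalent to $-\mathcal W$, so we take $0<\lambda<1$ and put

$$\epsilon=\lambda^{-2}-1,\qquad x=\ln(1/\epsilon)=\ln(\tau/2)+o(1).$$

**Theorem.** *For degrees in $\{3,\dots,D\}$ and weights satisfying (1), there are positive constants $x_0,c_1,c_2$, depending on $p$ and $f$, such that the following holds almost surely. Every $\lambda$ with $x\ge x_0$ belongs to the spectrum of $\mathcal W$, and:*

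*(i) the spectrum is pure point on $\{\lambda: x\ge x_0,\ f(x)\le c_1b(x)^2\}$;*

*(ii) it is purely absolutely continuous, with almost everywhere positive density, on $\{\lambda: x\ge x_0,\ f(x)\ge c_2b(x)^2\}$.*

The closest earlier work concerns the Anderson model on regular trees. Its transfer operator goes back to Abou-Chacra, Anderson and Thouless [3]. Localization was proved by Aizenman and Molchanov [4], and resonant delocalization by Aizenman and Warzel [5]. Bapst [6] and Aggarwal and Lopatto [7] located the transition at large degree. For adjacency operators of random trees, absolutely continuous spectrum exists at large mean degree [8] and is absent just above the bond percolation threshold of a regular tree [9]. These results do not cover normalized heavy-tailed weights at fixed degree, and we know of no earlier proof of a localized band for the present ensemble. We borrow the real finite-depth recursion from [6], the strategy of Lemma 1 from Simon and Wolff [10], and the resonance mechanism and use of quantiles in Lemma 5 from [5].

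Here is the heuristic behind the criterion. At $\lambda=1$, conservation of probability makes the sum of the Green function over a sphere neither grow nor decay with the radius. At time scale $e^x$, edges with $U\gg x$ absorb current, at a rate of order $b$ per step. Edges with $U\approx x$ resonate, at a rate of order $f$. The transfer operator then behaves like

$$\begin{pmatrix}1-b&1\\ f&1-b\end{pmatrix},$$

whose top eigenvalue is $1-b+\sqrt f$. The proof makes this precise up to constants.

We start from the cavity recursion, Eq. (14) of [1], with a factor $\mathrm i$ removed. For $z=\lambda+\mathrm i\eta$ with $\eta>0$ it reads

$$\omega_i=\sum_{j\text{ child of }i}K_j(z-r_j),\qquad r_j=\frac{K_j}{\omega_j+zK_j},\tag{2}$$

where $K_j$ is the weight of the edge above $j$. Let $\psi_j$ be the product of the ratios $r$ along the path from the top of the branch under consideration down to $j$. Taking imaginary parts gives

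$$\operatorname{Im}\omega_i=\sum_j\Big[\eta K_j(1+|r_j|^2)+|r_j|^2\operatorname{Im}\omega_j\Big].\tag{3}$$

At the root, $G=1/\omega_o=\Gamma_o^{-1}\int\mu(\mathrm dt)/(z-t)$, where $\mu$ is the spectral measure of the root. The symbol $\omega$ denotes the cavity field of a branch.

We use the following standard facts about such functions [11]:

- Finite nonzero boundary values exist almost everywhere.
- As $\eta\to0$, $\operatorname{Im}G\not\to0$ at $\mu$-almost every $\lambda$, and $|G|\to\infty$ almost everywhere for the singular part of $\mu$.
- $\eta|G|\to\mu(\{\lambda\})/\Gamma_o$.
- If $\operatorname{Im}\omega=O(\eta)$, then $\omega$ is a real constant plus $O(\eta)$.

**Lemma 1.** *Let $\Lambda\subset(0,1)$ be a Borel set.*

*(a) If, for almost every $\lambda\in\Lambda$, $\operatorname{Im}\omega(\lambda+\mathrm i\eta)=O(\eta)$ with positive probability, then the spectrum is almost surely pure point on $\Lambda$.*

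*(b) If, for almost every $\lambda\in\Lambda$, $\operatorname{Im}\omega(\lambda+\mathrm i0)>0$ with positive probability, then it is almost surely purely absolutely continuous on $\Lambda$, with almost everywhere positive density.*

*Proof.* By (3), for almost every $\lambda$, the properties $\operatorname{Im}\omega=O(\eta)$ and $\operatorname{Im}\omega\to0$ pass from a vertex to all its children. Their probabilities satisfy $P\le P^2$, so both hypotheses hold with probability one.

Condition on the branches below the neighbours of the root. By Fubini's theorem, the set $N\subset\Lambda$ where one of them violates the hypothesis is Lebesgue-null. We claim that $\mu(N)=0$ for almost all values of the weights at the root.

Single out one weight $K=K_j$, with branch field $\omega$, and let $\Sigma$ be the sum of the other terms in (2). Then

$$G=\frac{\omega+zK}{(\Sigma+zK)(\omega+zK)-K^2}.$$

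The denominator is quadratic in $K$, with discriminant

$$\Delta=z^2(\Sigma+r_+^2\omega)(\Sigma+r_-^2\omega),\qquad r_\pm=\big(1\pm\sqrt{1-z^2}\big)/z .$$

Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. The Cauchy transforms of $\chi$ and $K\chi$ are bounded, so partial fractions give

$$\Big|\int G\chi\,\mathrm dK\Big|\le C(1+|\omega|)|\Delta|^{-1/2}.$$

This average stays bounded along any sequence $\eta\to0$ on which $\min_\pm|\Sigma+r_\pm^2\omega|$ is bounded below. That is clear for bounded $\omega$. For large $\omega$, either $|\Sigma|\le c|\omega|$ and $|\Delta|\ge c|\omega|^2$, or $\Sigma$ is large and $G$ itself is small.

The singular part of the averaged measure is therefore carried by points where $\min_\pm|\Sigma+r_\pm^2\omega|\to0$. So, for almost all weights and $\mu$-almost every $\lambda\in N$, this convergence holds for every $j$. At such points we also have $\Sigma+K(z-r_j)=1/G\to0$. The identity

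$$K(z-r_j)-r_\pm^2\omega=-K(r_j-r_\pm)^2/r_j$$

then forces each $r_j$ to converge to $r_+(\lambda)$ or $r_-(\lambda)$.

Now $\sum_jK_j(\lambda-r_j)=0$ gives $\sqrt{1-\lambda^2}=\sum_j\pm K_j/\Gamma_o$. Hence $\lambda$ lies in a finite set determined by the ratios of the weights. The relation $\omega_1(\lambda+\mathrm i0)=K_1(1/r_\pm-\lambda)$, whose last factor is nonzero, leaves finitely many choices for their common scale. Such weights form a null set, which proves the claim.

In case (a), let $\lambda\in\Lambda\setminus N$. If some $\omega_j+\lambda K_j$ vanishes in the limit, then $G\to0$. Otherwise $1/G$ is a real constant plus $O(\eta)$. So $\operatorname{Im}G\not\to0$ implies $|G|\ge c/\eta$, and $\lambda$ is an atom.

In case (b), $\operatorname{Im}(1/G)$ has a positive finite limit on $\Lambda\setminus N$. This excludes a singular part and makes the density positive.

Finally, an almost sure property of the root holds at every vertex, because $\mathbb T$ is unimodular [12]. ∎

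We next study the recursion at real $\lambda$. Cut a branch at depth $h$ and put $\omega=1$ at the cut. The resulting fields $\omega^{(h)}(z)$ converge to $\omega(z)$ for $\eta>0$, since the corresponding operators are uniformly bounded and converge strongly. For $z=\lambda$, the variable $w=\omega^{(h)}/\lambda$ obeys

$$w=\sum_jX_j,\qquad X_j=F_j(w_j),\qquad F(w)=\frac{w-v}{1+w/K},\qquad v=\epsilon K.\tag{4}$$

We have $F'(w)=(1+\epsilon)(1+w/K)^{-2}=r^2$ and $F^{-1}(-y)=-F(y)$. The map $F$ increases from $-\infty$ to $K$ on $w>-K$, and exceeds $K$ on $w<-K$.

A sum over the descendants in generation $n$ has expectation $m^n$ times an expectation over $n$ independent *steps* $w\mapsto\sigma+F(w)$. Here $\sigma$ is the sum of the $X$'s of the siblings, with the family size size-biased. It has at least one term and is independent of $K$.

From now on $x$ is large, $f=f(x)$ and $b=b(x)$. Constants $c,C$ are independent of $x$ and $h$ unless stated otherwise. The symbol $o(\cdot)$ refers to $x\to\infty$, while $o_R$ tends to zero as $R\to\infty$, uniformly in $x$. Assumption (1) gives $f(u)\le Cf(x)e^{(x-u)/2}$ for $u\le x$, and

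$$f=o(b),\qquad\epsilon+\mathbb E[v;v\le1]\le Cf,\qquad\mathbb P(v>t)\sim b\quad\text{for fixed }t>0.\tag{5}$$

Call an edge *deep* if $v>1/20$, and *shallow* otherwise. Call $w$ *high* if $w\ge1/2$, and call $X$ or $\sigma$ high if it is at least $0.3$. Other values are *low*. A shallow edge maps high $w$ to high $X$, and a sum of two high $X$'s is a high $w$.

Direct calculation gives

$$\frac{(1+|y|)F'(y)}{1+|F(y)|}\le\frac{C}{1+|y|/K}\tag{6}$$

for $y\ge-0.3$ on a shallow edge, and for $y\ge2v$ on a deep edge.

On a deep edge we distinguish three ranges.

**I.** If $w>2v+1$, then $X\ge(v+1)/2$ is high.

**II.** If $w<-v$, then either $w<-K$ and $X>K$, or $X=-y$ with $y>2v$.

**III.** If $-v\le w\le2v+1$, then $F'=1+O(\epsilon)$, $K\partial_KF=-v(1+O(\epsilon))$ and $X\le\max(w,0)$. For fixed $w$ this range is a half-line of $K$. Averaging over it gives $X$ a density at most

$$\frac{Cf}{v}\le\frac{Cf}{1+|w|+|X|}.\tag{7}$$

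**Lemma 2.** *At every depth $h$, each of $w$, $X$ and $\sigma$ is low with probability at most $Cb$. On its low range it has a density at most $Cf/(1+|\cdot|)$.*

*Proof.* We shall choose a weight $\Phi(t)\asymp1/(1+|t|)$ on $t\ge-1/2$. Let $q_h$ be the probability that $w$ is low. Let $M_h$ be the least constant for which its density on the low range is at most $M_h\Phi(-w)$. Then $q_0=M_0=0$.

A low $X$ requires a deep edge or $-K<w<1/2$, and a low sum requires a low term. Thus

$$q_{h+1}\le m\,\mathbb P(X\text{ low})\le m\big[2b+\mathbb P(K>R)q_h+C_RM_h\big].$$

Fix $R$ with $m\mathbb P(K>R)\le1/2$. Then $q_h\le6mb$ and $\mathbb P(X\text{ low})\le Cb$ for as long as $M_h=O(f)$.

By (6) and (7), the density of $X$ at a low value $-y$ is at most

$$M_h\,\mathbb E\big[\Phi(F(y))F'(y);\text{shallow}\big]+\frac{C(f+bM_h)}{1+|y|}\le\frac{C(f+M_h)}{1+|y|}.$$

In a low sum with value $-t$, the smallest term is low and has modulus at least $t/D$. Integrating over that term gives the same final bound for $\sigma$. For $w$, we separate off the event that a second term is low, which has probability $O(b)$, and obtain

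$$M_{h+1}\le C(f+bM_h)+M_h\sup_t\frac{\mathcal L\Phi(t)}{\Phi(t)},\tag{8}$$

where

$$\mathcal L\Phi(t)=m\,\mathbb E\big[\Phi(F(t+\sigma))F'(t+\sigma);\ \text{shallow},\ \sigma\text{ high}\big].$$

By (6), $\mathcal L\Phi/\Phi$ is bounded and tends to zero as $t\to\infty$, uniformly in $x$ and $h$. It remains to make the supremum in (8) at most some $\theta<1$ for all large $x$ and $h$. The finitely many smaller depths only change the constant in $M_h\le Cf$.

At $\epsilon=0$, recursion (4) is solved by the effective conductance $w^0\in[1,\infty)$ of the branch. We claim that $w\to w^0$ in law as $x,h\to\infty$. For fixed $\ell$, with probability $1-O(D^\ell b)$ the top $\ell$ generations of edges are shallow and the fields at depth $\ell$ are high. By monotonicity, $w$ then lies between the values obtained from boundary data $1/2$ and $\infty$ at depth $\ell$.

At $\epsilon=0$, both values tend to $w^0$ as $\ell\to\infty$. For data $\infty$ this is the definition of $w^0$. For data $1/2$, Thomson's principle [13] bounds the resistance by $1/w^0+2\max\iota$, where the maximum is over the values of the unit current flow $\iota$ at depth $\ell$. This maximum tends to zero. Otherwise some ray would have $\sum1/K<\infty$, although the edges with $K>R$ do not percolate. This proves the claim.

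Consequently $\mathcal L\Phi$ converges, locally uniformly in $t$, to its version $\mathcal L_0\Phi$ at $\epsilon=0$. Put $\Phi_1(t)=\mathbb E[w^0/(t+w^0)^2]$. At $\epsilon=0$ we have

$$\frac{F'(y)}{(F(y)+w)^2}=\frac{F'(w)}{(y+F(w))^2},\qquad wF'(w)<F(w)\quad(w>0).$$

Therefore

$$\mathcal L_0\Phi_1(t)=\mathbb E\,\frac{\sum_jw_j^0F_j'(w_j^0)}{(t+w^0)^2}<\Phi_1(t).$$

The function $\Phi_2(t)=1/(1+t)$ satisfies $\Phi_1\le C\Phi_2$, and $\mathcal L_0\Phi_2<\Phi_2$ for large $t$. For small $\delta>0$, the weight $\Phi=\Phi_1+\delta\Phi_2$ thus satisfies $\mathcal L_0\Phi<\Phi$ everywhere. Compactness and the uniform decay of $\mathcal L\Phi/\Phi$ supply $\theta<1$. ∎

Since $X<K$ when $w$ is high, Lemma 2 also shows that each of $w,X,\sigma$ exceeds $R$ with probability at most $o_R+Cb$.

Call a step *quiet* if its edge is shallow and its $\sigma$ is high. A quiet step maps $[0.4,\infty)$ into $[0.55,\infty)$, and high values into $[0.6,\infty)$. Let $\mathcal M$ be the composition of $n$ consecutive steps, and define

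$$Z_n(w)=m^n\,\mathbb E\Big[\frac{\sqrt{\mathcal M'(w)}}{\mathcal M(w)};\ \text{all steps quiet}\Big],\qquad w\ge0.4 .$$

The next lemma is where conservation of probability enters.

**Lemma 3.** *For $w\ge1/2$ we have $ce^{-Cbn}\le wZ_n(w)\le Ce^{-cbn}$.*

*Proof.* The function $\mathcal M/\sqrt{\mathcal M'}$ is affine, increasing and positive on $[0.4,\infty)$. Hence $Z_n$ decreases and $(w-0.4)Z_n(w)$ increases. With $H_n=\lim_{w\to\infty}wZ_n(w)$, this gives

$$Z_n(1/2)/10\le wZ_n(w)\le5H_n\qquad(w\ge1/2).$$

Adding a step at the bottom gives

$$Z_{n+1}(w)=m\,\mathbb E\big[Z_n(\sigma+F(w))\sqrt{F'(w)};\ \text{quiet}\big].$$

Restricting to bounded $\sigma$ shows that $Z_{n+1}(1/2)\ge c_0Z_n(1/2)$. Letting $w\to\infty$ shows that

$$H_{n+1}\le10m\,\mathbb P(K>R)H_n+2mRZ_n(1/2).$$

Choose $R$ with $10m\mathbb P(K>R)\le c_0/2$. Induction gives $H_n\le CZ_n(1/2)$. So $wZ_n(w)$ is comparable, uniformly in $n$ and high $w$, to

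$$J_n=\mathbb E[wZ_n(w);\ w\text{ high}],$$

where $w$ now has the law of the field at the bottom of the $n$ steps.

Write that field as $w=\sum_jX_j$. Call child $j$ *regular* if $w_j$ is high and its edge is shallow. For such a child, $w_j\sqrt{F_j'(w_j)}=\lambda^{-1}(X_j+O(v_j))$. By (5),

$$J_{n+1}=\mathbb E\Big[Z_n(w)\sum_jX_j\mathbf 1\{j\text{ regular},\ \sigma_j\text{ high}\}\Big]+O(f)J_n .$$

The sum is empty unless $w$ is high, and each term in it is at most $w$.

The event that $w$ is high but some $X_j$ is low has probability $o(b)$. Indeed, either $X_j\ge-R$, which has probability at most $C_Rf$, or a second term exceeds $R/D$, which has joint probability at most $b(o_R+Cb)$. Hence

$$J_n-J_{n+1}=\mathbb E\Big[Z_n(w)\sum_{j\text{ not regular}}X_j;\ \text{all }X_j\text{ high}\Big]+o(b)J_n .$$

The expectation on the right is at most $CbJ_n$.

It is also at least $cbJ_n$. To see this, first note that $\mathbb P(w_1\le-4)\ge cb$: take one child with bounded high field and $v$ above a large constant, and keep the other terms bounded. If $w_1\le-4$ and $K_1\le2$, then $1\le X_1\le5$. With probability at least $c$, the remaining $X_j$ are high and bounded.

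Thus $1-Cb\le J_{n+1}/J_n\le1-cb$. The one exception is the step next to the cut, where the upper bound is $1+o(b)$. Since $J_0=1-O(b)$, the lemma follows. ∎

We now introduce the transfer operator. For a positive measure $\rho$ on $\mathbb R$, let $\mathcal F\rho$ be the image of $\sqrt{F'}\rho$ under $F$, averaged over $K$. For fixed $K$, a density $\rho$ is mapped to the density $\rho(-F(y))\sqrt{F'(y)}$ at $X=-y$. Let $\mathcal S$ be convolution with the law of $\sigma$.

Split $\mathcal F=\mathcal F_0+\mathcal F_1$ into shallow and deep edges, and $\mathcal S=\mathcal S_0+\mathcal S_1$ into high and low $\sigma$. Put

$$T=m\mathcal S\mathcal F,\qquad Q=m\mathcal S_0\mathcal F_0,\qquad L=T-Q=m\mathcal S_1\mathcal F+m\mathcal S_0\mathcal F_1 .$$

These operators depend on the depth. Powers denote products over consecutive depths, and all bounds are uniform in the depth. Let $\Pi_R$ be restriction to $[-R,R]$, and let $\bar\Pi_R=1-\Pi_R$.

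We measure the high part of $\rho$ by its mass and the low part by its density:

$$A(\rho)=\int_{\rm high}u^{-1/2}\rho(\mathrm du),\qquad B(\rho)=\operatorname*{ess\,sup}_{\rm low}\sqrt{1+|u|}\,\rho(u),\qquad\|\rho\|=bA(\rho)+B(\rho).$$

The *gains* of a positive operator $O$ are the best constants in

$$A(O\rho)\le O_{AA}A(\rho)+O_{AB}B(\rho),\qquad B(O\rho)\le O_{BA}A(\rho)+O_{BB}B(\rho).$$

We call $O_{AA}$ and $O_{BB}$ the diagonal gains. Note that

$$\|O\|\le O_{AA}+bO_{AB}+O_{BA}/b+O_{BB}.\tag{9}$$

**Lemma 4.**

*(a) For $\mathcal F_0$ and $\mathcal S_0$, the gain $O_{BA}$ vanishes and the others are at most $C$. The diagonal gains of $\mathcal F_0\bar\Pi_R$ and $\Pi_R\mathcal S_0\bar\Pi_{R^2}$ are $o_R$.*

*(b) For $\mathcal F_1$ and $\mathcal S_1$, we have $O_{BA}\le Cf$ and the other gains are at most $Cb$. The diagonal gains of $\Pi_R\mathcal F_1$ and $\Pi_R\mathcal S_1$ are at most $C_Rf$.*

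*(c) The diagonal gains of $Q^n$ are at most $Ce^{-cbn}$, and $(Q^n)_{AB}\le Cne^{-cbn}$. In particular $\|Q^n\|\le Ce^{-cbn}$, with a smaller $c$.*

*Proof.* (a) The diagonal gains of a shallow edge are bounded by a constant times the square root of (6). For inputs $|w|>R$, the relevant $y$ exceeds $R$, which gives $C\,\mathbb E(1+R/K)^{-1/2}=o_R$. A low input becomes high only if $0.3\le w<1/2$ or $w<-K$. The first range contributes at most $C$. For every $K$, the second contributes

$$\int_{w<-K}|w|^{-1/2}\sqrt{F'/F}\,\mathrm dw\le C\int_1^\infty\frac{\mathrm du}{u\sqrt{u-1}}\le C.\tag{10}$$

A shift by $\sigma\ge0.3$ has bounded diagonal gains. From $|X|>R^2$ to $|w|\le R$ they are at most $CR^{-1/2}$. Its gain $O_{AB}$ is at most

$$\int_{1/2}^{\sigma+0.3}\frac{\mathrm dw}{\sqrt{w(1+|w-\sigma|)}}\le C .$$

(b) Consider first a kernel from $u$ to $u'$ that is bounded by

$$\frac{Cf}{1+|u|+|u'|}\,\mathbf 1\{u'\le\max(u,0)+1\}.\tag{11}$$

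All four of its gains are at most $Cf$. This follows from $s+t\ge\sqrt{st}$ and $\int_0^\infty s^{-1/2}(s+t)^{-1}\mathrm ds=\pi t^{-1/2}$.

By (7), range III of $\mathcal F_1$ is such a kernel. In ranges I and II, the bounds (6) and (10) give, for each $K$, bounded gains and $O_{BA}=0$. Deep edges have probability $O(b)$. In these two ranges an output in $[-R,R]$ requires $1/20<v\le2R$, which has probability at most $C_Rf$.

For $\mathcal S_1$, first take $|X|>1$ and $|\sigma|\le|X|/2$. The shift then preserves being high or low and changes the weights by bounded factors. A low $\sigma$ has probability $O(b)$. An output in $[-R,R]$ requires $|\sigma|\le R$, which has probability at most $C_Rf$. In all remaining cases $1+|\sigma|\ge c(1+|X|+|X+\sigma|)$, and Lemma 2 gives a kernel of type (11).

(c) Under $Q$, high values stay high. Fix $R$ such that $Q\bar\Pi_R$ has diagonal gains at most $1/2$. For high $w$ we have $A(\Pi_RQ^n\delta_w)\le\sqrt R\,Z_n(w)$.

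For low inputs we use the Möbius identity

$$(\mathcal Mu-\mathcal Mw)^2=\mathcal M'(u)\mathcal M'(w)(u-w)^2$$

with $u=1$. It shows that $Q^n$ maps the density $\rho_*(w)=(1-w)^{-1}\mathbf 1\{w<1/2\}$ to one whose value at a low point $w'$ is

$$Q^n\rho_*(w')=m^n\,\mathbb E\Big[\frac{\sqrt{\mathcal M'(1)}}{\mathcal M(1)-w'};\ \text{all steps quiet}\Big]\le6Z_n(1).\tag{12}$$

By Lemma 3, the diagonal gains of $\Pi_RQ^n\Pi_R$ are therefore at most $Ce^{-cbn}$.

Split a general trajectory at its first and last visits to $[-R,R]$, at times $i$ and $n-j$. This piece has diagonal gains at most $C2^{-i-j}e^{-cb(n-i-j)}$. Trajectories with no visit contribute at most $2^{-n}$. Summing proves the diagonal bounds. Summing in addition over the step at which a trajectory becomes high proves the bound on $(Q^n)_{AB}$. ∎

**Proof of (i).** Assume $f\le b^2$. Lemma 4 and (9) give $\|L\|\le Cb$ and $\|Q\bar\Pi_R\|\le o_R+Cb$. They also give

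$$\|\Pi_RL\|\le C\big(\|\Pi_R\mathcal S_1\|+\|\Pi_{R^2}\mathcal F_1\|+\|\Pi_R\mathcal S_0\bar\Pi_{R^2}\|\,\|\mathcal F_1\|\big)\le b(o_R+Cb)+C_Rf/b .$$

So $\|QL\|$ obeys a bound of the same form, and

$$\sum_{n\ge0}\|Q^nL\|\le Cb+\frac Cb\|QL\|\le o_R+Cb+C_R\frac f{b^2}.$$

Choose $R$, then $x_0$ and $c_1$, so that this is at most $1/2$ whenever $f\le c_1b^2$. Expanding $T^n=(Q+L)^n$ into words now yields

$$\sum_n\|T^n\|\le C/b.\tag{13}$$

Fix such a $\lambda$. Since $\omega^{(h)}$ is a rational Herglotz function, (3) gives

$$\frac{\operatorname{Im}\omega^{(h)}(\lambda+\mathrm i\eta)}\eta\le\partial_\lambda\omega^{(h)}(\lambda)=\sum_{\text{edges}}K_{ij}(\psi_i^2+\psi_j^2)\le\Xi_h^2,$$

where $\Xi_h=\sum\sqrt{K_{ij}}\,(|\psi_i|+|\psi_j|)$. The expectation of $\Xi_h$ on the event that the top field satisfies $|w|\le R$ is the mass of $[-R,R]$ under $\sum_nT^nm\mathcal S\rho_0$. Here

$$\rho_0(\mathrm dX)=\mathbb E\big[\sqrt K\big(1+\sqrt{F'(w)}\big);\ F(w)\in\mathrm dX\big],$$

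taken at the appropriate depth.

We check that $\|\rho_0\|\le C_\lambda$. On shallow edges and in ranges I and II, $\sqrt K\le C_\lambda\min(\sqrt{1+|X|},\sqrt{1+|w|})$. The laws of $X$ and $w$, multiplied by $\sqrt{1+|\cdot|}$, have bounded norm by Lemma 2, and $\mathcal F$ is bounded. In range III, (7) gives for each $w$ a density at most $C_\lambda(1+|w|+|X|)^{-1/2}$, supported on $X\le\max(w,0)$. This has bounded norm too.

By (13), $\mathbb E[\Xi_h;|w|\le R]$ is bounded uniformly in $h$. Since $\mathbb P(|w|\le R)\ge1/2$ for large $R$, we have $\liminf_h\Xi_h<\infty$ with positive probability. On that event $\operatorname{Im}\omega(\lambda+\mathrm i\eta)=O(\eta)$, and Lemma 1(a) applies. ∎

For the converse we need a necessary condition for the boundary values to be real. A step acts on the vector $\psi\,(w,1)^{\mathsf T}$ by the matrix

$$g=\lambda\begin{pmatrix}1&\sigma\\0&1\end{pmatrix}\begin{pmatrix}1&-v\\1/K&1\end{pmatrix},\qquad\det g=1 .$$

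**Lemma 5.** *Suppose that $w=\omega(\lambda+\mathrm i0)/\lambda$ is almost surely real and finite. Let $g_1,g_2,\dots$ be independent step matrices built from its law. Then $m^\ell\,\mathbb E\|g_1\cdots g_\ell\|^{-1}\le1$ for every $\ell$.*

*Proof.* Constants in this proof may depend on $\lambda,\ell,\delta$ and $R$, but not on $n$ or $\eta$.

We first show that three steps spread out any starting value $|w|\le R$. More precisely, on an event where the three matrices are bounded, the resulting direction has an angular density bounded below.

Keep the three $\sigma$'s bounded. As $K\to\infty$, $\partial_KF\to-\epsilon$ uniformly for $|w|\le R$. So the first step gives a density bounded below on some fixed interval $[-s-4,-s]$ with $s>1$. A second step with $K\in[s+1,s+3]$ has its pole inside this interval. It therefore covers all directions outside a bounded interval of $w$. For the third step, choose two bounded ranges of $K$ that send this missed interval into disjoint intervals. Every direction is covered by one of the two choices.

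Fix $\delta>0$. Choose $\xi=\xi(\eta)$ with

$$\mathbb P(\operatorname{Im}\omega>\xi)\le\delta\le\mathbb P(\operatorname{Im}\omega\ge\xi).$$

By (3), $\xi\ge\eta$. Call a step *tame* if $K\le R$, $|\sigma|\le R$, and the siblings contribute at most $R\xi$ to (3). For large $R$ and small $\eta$, a step is tame with probability at least $1-D\delta$.

Consider a path with vertices $0,\dots,n+3$, and put

$$\varpi=|\psi_n|^2\operatorname{Im}\omega_n/\operatorname{Im}\omega_0 .$$

By (3), these shares sum to at most one over generation $n$. Hence $m^{n+3}\,\mathbb E\varpi\le D^3$.

Suppose that the first $n$ steps are tame, that $\operatorname{Im}\omega_{n+3}\ge\xi$ and that $|w_{n+3}|\le R$. The last two conditions are independent of the steps, and hold together with probability at least $\delta/2$ for large $R$. Iterating (3) gives

$$|\psi_n|^2\operatorname{Im}\omega_n\ge|\psi_{n+3}|^2\xi,\qquad\operatorname{Im}\omega_0\le|\psi_n|^2\operatorname{Im}\omega_n+C\xi\sum_{j\le n}|\psi_j|^2 .$$

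Therefore $\varpi\ge\big(1+C\sum_{j\le n}|\psi_j/\psi_{n+3}|^2\big)^{-1}$.

As $\eta\to0$ with $n$ fixed, this bounded expression converges almost surely to its real boundary value. Put $P_j=g_{j+1}\cdots g_n$, with $P_n$ the identity, and let $e_\vartheta$ be the unit vector at angle $\vartheta$. Averaging over the last three steps gives

$$\mathbb E\varpi\ge c\,\mathbb E\Big[\int_0^\pi\frac{\mathrm d\vartheta}{\sum_{j=0}^n|P_je_\vartheta|^2};\ \text{tame}\Big]-o(1)\qquad(\eta\to0).$$

The integral equals $\pi\big(\det\sum_jP_j^{\mathsf T}P_j\big)^{-1/2}$. For $2\times2$ matrices of determinant one,

$$\det\sum_jP_j^{\mathsf T}P_j=\tfrac12\sum_{i,j}\|P_iP_j^{-1}\|_{\rm HS}^2\le(n+1)^2\max_{i\le j}\|g_{i+1}\cdots g_j\|^2 .$$

Take $n=k\ell$, and cut the path into $k$ blocks of length $\ell$. Each block has norm at least one, and tame steps are bounded. So every $\|g_{i+1}\cdots g_j\|$ is at most $C$ times the product of the $k$ block norms. By independence,

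$$D^3\ge\frac cn\Big[m^\ell\big(\mathbb E\|g_1\cdots g_\ell\|^{-1}-\ell D\delta\big)_+\Big]^k .$$

Let $k\to\infty$ and then $\delta\to0$. ∎

**Proof of (ii).** Let $\Lambda_0$ be the set of $\lambda$ at which $\omega(\lambda+\mathrm i0)$ is almost surely real and finite. By Lemma 1(b), it suffices to show that almost no $\lambda\in\Lambda_0$ has $x\ge x_0$ and $f\ge c_2b^2$.

The Cayley transforms $(\omega^{(h)}-\mathrm i)/(\omega^{(h)}+\mathrm i)$ are bounded by one and converge in the upper half plane. Their boundary values therefore converge weakly. On $\Lambda_0$ the limit has modulus one, so the convergence there holds in $L^2$. Along a subsequence, then, $\omega^{(h)}(\lambda)\to\omega(\lambda+\mathrm i0)$ almost surely, for almost every $\lambda\in\Lambda_0$.

Fix such a $\lambda$. The limiting law is stationary for (4) and inherits the bounds of Lemma 2. Lemmas 3 and 4 used only those bounds and the recursion, so they apply to it.

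For $j\le1/b$, the formula in (12) gives $Q^j\rho_*\ge Z_j(1)\ge c$ on $[0.4,0.5)$. By Lemma 4(c), the part of $\rho_*$ below $-R$ contributes at most $CR^{-1/2}$ to this density. So, for $I=[-R,1/2)$ with a large fixed $R$,

$$Q^j\mathbf 1_I\ge c\quad\text{on }[0.4,0.5).$$

A quiet trajectory visits $[0.4,0.5)$ at most once and is high afterwards. Summing over the time of that visit gives, for $1\le n\le1/b$,

$$\int_{\rm high}w^{-1}\,(Q^n\mathbf 1_I)(\mathrm dw)\ge c\sum_{j<n}Z_{n-j}(1/2)\ge cn .$$

Lemma 4(c) also gives $A(Q^n\mathbf 1_I)\le Cn$. Hence $Q^n\mathbf 1_I$ has mass at least $cn$ on a fixed interval $[1/2,R']$. By monotone convergence, half of this mass remains if we restrict all the $\sigma$'s to a sufficiently large bounded set, depending on $\lambda$.

Now take one more step, starting from $w\in[1/2,R']$ and with $\sigma$ in a fixed bounded high range. Reaching $w'\in I$ requires $v=w+\sigma-w'+O(\epsilon)$, which lies between $1/4$ and a constant. This is a deep edge. By (1), it produces a density at least $cf$ on $I$. Thus

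$$\sum_{n\le1/b}LQ^n\mathbf 1_I\ge c\,\frac f{b^2}\,\mathbf 1_I\ge2\cdot\mathbf 1_I\tag{14}$$

if $f\ge c_2b^2$ with $c_2$ large. Only steps with $\|g\|\le C_\lambda$ have been used. Let $\tilde T$ be the restriction of $T$ to such steps.

Iterate (14) $k$ times. The resulting words in $L$ and $Q$ are distinct, so

$$\sum_{n\le2k/b}\int_I\tilde T^n\mathbf 1_I\ge2^k|I|.\tag{15}$$

On the other hand, put $P=g_1\cdots g_n$. If $w$ and $\mathcal Mw$ lie in $I$, then $\sqrt{\mathcal M'(w)}\le C/|P(w,1)^{\mathsf T}|$. Moreover,

$$\int_0^\pi\frac{\mathrm d\vartheta}{|Pe_\vartheta|}\le C\,\frac{1+\ln\|P\|}{\|P\|},$$

and $\ln\|P\|\le C_\lambda n$ for the restricted steps. By Lemma 5, the $n$th term of (15) is at most $C_\lambda(n+1)$. The left side of (15) is therefore $O(k^2)$, a contradiction. ∎

It remains to show that these energies lie in the spectrum. Take $d$ with $p(d)>0$, and consider the $d$-regular tree with unit weights. For $\lambda$ near 1, each branch has a square-summable solution with ratio $r$, the smaller root of $(d-1)r^2-d\lambda r+1=0$. Its cavity field is $\omega=(d-1)(\lambda-r)>0$. Changing one weight to $K=\omega/(1-\lambda)\ge1$ makes $\lambda$ an eigenvalue.

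Almost surely, every finite ball of this configuration is approximated arbitrarily well somewhere in $\mathbb T$. Weyl's criterion puts $\lambda$ in the spectrum. This holds simultaneously for all rational $\lambda$ near 1, and the spectrum is closed. The proof of the theorem is complete. ∎

We turn to particular barrier distributions satisfying (1), still on graphs with degrees in $\{3,\dots,D\}$. If $f(x)\sim\kappa x^{-1-a}$ with $a>0$, then

$$\frac{f(x)}{b(x)^2}\sim\frac{a^2}{\kappa}\,x^{a-1}.$$

For $a<1$ there is a band of localized modes next to $\lambda=\pm1$. This happens although the walk is transient, since $w^0\ge1$. For $a>1$ the band next to $\pm1$ is purely absolutely continuous. Changing the temperature only changes $\kappa$, so both conclusions hold at every temperature.

Since $f/b^2=(1/b)'$, the theorem also gives a lower bound on the disorder needed for a localized band. Suppose the spectrum is pure point on some interval $(\lambda_c,1)$. Part (ii) then forces $(1/b)'<c_2$ for almost all large $x$, so

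$$\mathbb P(U>x)\ge c/x\quad\text{for all large }x .$$

In particular, the barriers must have infinite mean.

Finally, the slow end of the spectrum need not have a single type. Let $f$ be constant up to a large $x_1$, and continue it continuously by

$$f(x)\propto x^{-2+\frac12\sin\ln\ln\ln x}.$$

For $x>x_1$ we have $\mathrm d\ln f/\mathrm d\ln x\in[-2.6,-1.4]$. So (1) holds, $b\asymp xf$, and

$$f/b^2\asymp x^{-\frac12\sin\ln\ln\ln x}.$$

This ratio has lower limit $0$ and upper limit $\infty$. Infinitely many intervals of pure point spectrum therefore alternate with intervals of purely absolutely continuous spectrum as $\lambda\to1$. This happens already on the 3-regular tree.

In summary, for bounded degrees at least 3 and barriers satisfying (1), the nature of the slow modes in the thermodynamic limit is decided, up to a constant factor, by comparing the density of resonant edges with the square of the density of absorbing ones. A localized band of slowest modes, of the kind reported in [1], does occur in this ensemble, but only when the barrier tail is at least as heavy as that of a Cauchy law. We have not determined the critical constant, so the marginal case $a=1$ remains open. The proof also does not cover vertices of degree one or two, and hence does not decide the Erdős–Rényi example of [1].
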